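# How small a coefficient can a vote detect in right-censored models on massive data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables in a right-censored model can be selected by fitting groups of $N=n/K$ observations and keeping the variables chosen by at least $w$ groups. We determine how small a coefficient such a vote can detect. Our lower bounds hold for every local method, even when the groups and the methods depend on all observed times and censoring indicators.

With $K$ disjoint groups, coefficients of unknown sign and of order $(K/n)^{1/2}w^{-1/4}\log^{-1/2}(eK/w)$ cannot be selected consistently. This exceeds the full-data order $n^{-1/2}$ by a factor of order at least $K^{1/4}$, and by $K^{3/8}/\sqrt{\log K}$ when $w\asymp\sqrt K$.

With $M$ arbitrarily overlapping groups and error probability $e^{-L}$, where $4\log(8M)\le L\le M^{1/4}$, the coefficient must be at least of order $(L/(MN^2))^{1/4}$. At these error levels, matching the full database takes order $K^2/L$ local fits.

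For a fixed number $p$ of bounded, non-degenerate covariates, bounded log-failure times and sufficient follow-up, we attain the lower bounds up to constants. This requires $L\lesssim w\le K/2$ and $N\gtrsim\log(eK/w)$ for disjoint groups, and $L\lesssim K\le M$ and $N\ge 2p$ for overlapping groups.

**Keywords:** massive data, right-censoring, variable selection, voting, overlapping groups, minimax lower bound.

## 1. Introduction

When a censored database is too large to be fitted at once, variable selection can be delegated to groups of observations. Ciuperca (2025) does this for the accelerated failure time model. The $n$ observations are dealt into $K$ interleaved groups, and each group computes an adaptive LASSO estimator weighted by the Kaplan–Meier curve of the whole database. A variable is kept if $w=O(K^{1/2})$ groups select it. For a fixed coefficient vector, that paper states that the oracle properties of the full-data estimator are preserved. Its simulations report shorter computing times and explore coefficients close to zero.

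We ask whether the equivalence with the full database extends to small coefficients, possibly after changing the loss, the penalty, the tuning, the threshold or the division of the data. We show that it does not, and we find the number of groups needed to restore it.

Selection by voting goes back to Chen and Xie (2014) and Wang, Peng and Dunson (2014) for disjoint groups. For overlapping groups it goes back to the stability selection of Meinshausen and Bühlmann (2010), which Beinrucker, Dogan and Blanchard (2016) extend to subsamples of size $n/K$. Amiraz, Krauthgamer and Nadler (2022) show, for normal means, that votes can recover signals too weak for any single group. These works give sufficient conditions or error bounds for particular schemes.

On the negative side, Leeb and Pötscher (2008) show that the maximal risk of a sparse estimator, multiplied by $n$, diverges, but they give no rate. Volgushev, Chao and Cheng (2019) show that averaging quantile regression estimators requires $K=o(\sqrt n)$ because of bias. The obstruction studied here is different, and it appears as soon as $K\to\infty$.

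The closest result that we know is Theorem 4 of Vuursteen, Szabó, van der Vaart and van Zanten (2023). It shows that combining statistics from $K$ independent Gaussian samples loses a factor $K^{1/4}$ in signal size if the statistics carry no information on the direction of the signal. Meir, Minzer and Oshman (2019) study the cost of threshold rules in distributed uniformity testing, again with independent samples. We go beyond these results in three ways.

- We put no restriction on the local methods, which may be one-sided and may share the Kaplan–Meier curve.
- We obtain the sharp dependence on the threshold $w$.
- We allow the groups to overlap in any pattern, so that the votes are dependent. This is the main contribution.

The bound for overlapping groups concerns error probabilities that are polynomially small in the number of groups. We leave open whether it holds at a fixed error level.

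Section 2 defines the model and the voting procedures. Section 3 states the lower bounds. Section 4 shows that they are sharp and discusses the choice of the threshold and of the number of groups. All proofs are in Section 5.

## 2. Model and assumptions

We write $|\mathcal U|$ for the cardinality of a set, $\mathbf 1$ for the vector of ones and $\mathbf I$ for the identity matrix. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the numbers $p,\kappa,B,g$ introduced below, as do the constants implicit in $\lesssim$ and $\asymp$.

Consider the accelerated failure time model
$$\log T_i=\mathbf X_i^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\mathbf X_i=(X_{1i},\dots,X_{pi})$. The censoring time $\mathcal C_i$ has survival function $G_0$. We observe $\mathbf X_i$, $Y_i=\min(T_i,\mathcal C_i)$ and $\delta_i=\mathbb 1_{T_i\le\mathcal C_i}$. Throughout, $n=KN$ with $K$ and $N$ integers.

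Let $\mathcal R=((Y_i,\delta_i)_{1\le i\le n},V)$, where $V$ is a source of randomness independent of the data.

**Definition.** For integers $1\le w\le M$, an *$(M,N,w)$-vote* consists of

- groups $\mathcal U_1,\dots,\mathcal U_M\subset\{1,\dots,n\}$ of cardinality at most $N$, which are measurable functions of $\mathcal R$;
- local selections $\widehat{\mathcal A}^{(k)}\subset\{1,\dots,p\}$, each a measurable function of $\mathcal R$ and of $(\mathbf X_i)_{i\in\mathcal U_k}$.

Its output is
$$\check{\mathcal A}=\Big\{j:\ \sum_{k=1}^M\mathbb 1_{j\in\widehat{\mathcal A}^{(k)}}\ge w\Big\}.$$
The vote is *disjoint* if the groups are pairwise disjoint.

The Kaplan–Meier curve is a function of $\mathcal R$. Hence every method of Ciuperca (2025) selects by a disjoint $(K,N,w)$-vote, whether its tuning parameters are fixed or chosen by BIC within each group. The definition also covers groups formed after sorting the observed times, and stability selection with $M$ subsamples of size $N$.

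For the upper bounds we fix $\kappa\in(0,1]$, $B\ge1$ and $g\in(0,1)$. Let $\mathcal P$ be the class of laws satisfying the following assumptions.

**(A1)** The vectors $(\mathbf X_i,T_i,\mathcal C_i)$ are i.i.d., $\mathcal C$ is independent of $(\mathbf X,T)$, and $T$ and $\mathcal C$ have continuous distribution functions.

**(A2)** $\|\mathbf X\|_\infty\le1$ and $\det\mathbb E[\mathbf X\mathbf X^\top]\ge\kappa$.

**(A3)** $\mathbb E[\varepsilon\mid\mathbf X]=0$, $|\log T|\le B$ and $G_0(e^B)\ge g$.

The error of a vote at coefficient size $b>0$ is
$$\operatorname{err}(b)=\max_{1\le j\le p}\ \max\Big\{\sup_{\mathbb P\in\mathcal P:\ \beta_j=0}\mathbb P[j\in\check{\mathcal A}],\ \sup_{\mathbb P\in\mathcal P:\ |\beta_j|\ge b}\mathbb P[j\notin\check{\mathcal A}]\Big\}.$$

The lower bounds use only three laws $\mathbb P_s$, $s\in\{-1,0,1\}$, with $\beta_1=sb$ and $0<b\le1/8$. Fix any $G_0$ and any $\beta_2,\dots,\beta_p$. The observations are i.i.d., the components of $\mathbf X$ are independent fair signs, and $\mathcal C$ is independent of $(\mathbf X,T)$. Put $\eta=\log T-\sum_{j\ge2}\beta_jX_j$. We consider two examples.

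**(E1)** Under $\mathbb P_s$, given $\mathbf X$, the variable $\eta$ has density $(1+3sbX_1t)/2$ for $t\in[-1,1]$.

**(E2)** Under $\mathbb P_s$, $\eta=sbX_1+\varepsilon$ with $\varepsilon$ independent of $\mathbf X$. For $s=\pm1$, $\varepsilon$ is standard logistic. For $s=0$, it is a standard logistic variable plus $b$ times an independent fair sign.

In (E1), the null law $\mathbb P_0$ does not depend on $b$. The three laws belong to $\mathcal P$ if $\beta_2=\dots=\beta_p=0$ and $G_0$ is continuous with $G_0(e^B)\ge g$. Example (E2) shows that the lower bounds persist when the errors are smooth, symmetric and independent of the covariates.

## 3. Lower bounds

A count of votes has to increase both when $\beta_1=b$ and when $\beta_1=-b$. This suggests that it can use only effects of order $b^2$, which come from pairs of observations lying in a common group. The two theorems of this section make this precise.

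### 3.1. Disjoint groups

For $1\le w\le K$, put
$$r=\log(eK/w).$$

**Theorem 1.** *Consider (E1) or (E2), with $64\,rNb^2\le1$. Every disjoint $(K,N,w)$-vote satisfies*
$$\mathbb P_1[1\in\check{\mathcal A}]+\mathbb P_{-1}[1\in\check{\mathcal A}]\le 1+\big(2\,\mathbb P_0[1\in\check{\mathcal A}]\big)^{1/2}\exp\big(c_0\,w\,r^2N^2b^4\big),$$
*where $c_0=2\cdot10^5$.*

**Corollary 1.** *Consider a sequence of disjoint $(K,N,w)$-votes such that $\mathbb P_0[1\in\check{\mathcal A}]\to0$ under the null law of (E1). Take*
$$b=\frac18\Big(\frac Kn\Big)^{1/2}w^{-1/4}r^{-1/2}.$$
*Then $\liminf_n\max_{s=\pm1}\mathbb P_s[1\notin\check{\mathcal A}]\ge1/2$. Moreover, every estimator $\check{\boldsymbol\beta}$ that vanishes outside $\check{\mathcal A}$ satisfies*
$$\max_{s=\pm1}\ n\,\mathbb E_s(\check\beta_1-\beta_1)^2\ge\Big(\frac1{128}-o(1)\Big)\frac{K}{r\sqrt w}.$$

The only hypothesis is that an irrelevant variable is discarded under one fixed law. Since $r\sqrt w\le2\sqrt K$, the risk is inflated by a factor of order at least $K^{1/2}$ for every threshold. If $K\to\infty$ and $w=O(K^{1/2})$, the factor is at least of order $K^{3/4}/\log K$, and coefficients of order $K^{3/8}(n\log K)^{-1/2}$ are missed.

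### 3.2. Overlapping groups

One may try to avoid this loss by keeping the group size $N$, which is imposed by the memory, and using each observation several times.

**Theorem 2.** *Consider (E1) or (E2), and put $D=256\,MN^2b^4$. If $D\le M^{1/4}/128$, then every $(M,N,w)$-vote satisfies*
$$\mathbb P_0[1\in\check{\mathcal A}]+\mathbb P_1[1\notin\check{\mathcal A}]+\mathbb P_{-1}[1\notin\check{\mathcal A}]\ \ge\ \frac{e^{-5D}}{20M^2}.$$
*In particular, suppose that some $(M,N,w)$-vote makes each of these three probabilities at most $e^{-L}$, where $4\log(8M)\le L\le M^{1/4}$. Then, without any condition on $D$,*
$$b^4\ge2^{-15}\frac{L}{MN^2}.\tag{1}$$

The quantity $MN^2$ bounds the number of pairs of observations that share a group. The proof constructs a signed measure that agrees exactly, on every group, with the mixture of the two alternatives, while remaining close to the null law on the whole sample.

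Refuting a threshold rule by matching marginals is a classical duality argument (Aspnes, Beigel, Furst and Rudich, 1994). Keeping selected Hermite terms of a likelihood ratio comes from the low-degree method (Kunisky, Wein and Bandeira, 2022). Two further steps give the factor $L$ in (1). We condition on the observations that meet too many others. We also realize the second-order terms by a Gaussian law, so that the signed correction starts at order four.

## 4. Choice of $w$ and $M$

Let $\alpha\le1/64$ be the prescribed error probability, and put $L=\log(1/\alpha)$.

**Theorem 3.** *There is a constant $C=C(p,\kappa,B,g)$ with the following properties.*

*(i) If $CL\le w\le K/2$ and $N\ge Cr$, then some disjoint $(K,N,w)$-vote has $\operatorname{err}(b)\le\alpha$ for*
$$b^2=\frac{C}{rN}\Big(\frac Lw\Big)^{1/2}.$$

*(ii) If $CL\le K\le M$ and $N\ge2p$, then for a suitable $w$ some $(M,N,w)$-vote has $\operatorname{err}(b)\le\alpha$ for*
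$$b^2=C\Big\{\frac1N\Big(\frac LM\Big)^{1/2}+\frac Ln\Big\}.$$

These votes use Kaplan–Meier weights. They need no knowledge of the laws of the covariates, errors or censoring beyond (A1)–(A3). They are built to show sharpness, and we do not claim that the adaptive LASSO attains the same rates.

Let $b^*_{\rm dis}$ be the infimum of the values $b$ for which some disjoint $(K,N,w)$-vote has $\operatorname{err}(b)\le\alpha$. Define $b^*$ in the same way over all $(M,N,w)$-votes and all $w$.

**Corollary 2.** *(i) Under the conditions of Theorem 3(i),*
$$b^*_{\rm dis}\asymp\Big(\frac{K}{n\log(eK/w)}\Big)^{1/2}\Big(\frac Lw\Big)^{1/4}.$$
*(ii) Under the conditions of Theorem 3(ii), if also $4\log(8M)\le L\le M^{1/4}$, then*
$$b^*\asymp\Big(\frac L{MN^2}\Big)^{1/4}+\Big(\frac Ln\Big)^{1/2}.$$

By (i), the best threshold for disjoint groups is a fixed proportion of $K$. The choice $w\asymp\sqrt K$ loses a further factor $K^{1/8}/\sqrt{\log K}$.

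To illustrate (ii), take $\alpha=n^{-9}$, $N\ge2p$ and $(9\log n)^4\le K\le M\le K^2$, with $n$ large. A vote attains the full-data order $(\log n/n)^{1/2}$ if and only if
$$M\gtrsim K^2/\log n.$$
Suppose that a fit on $N$ observations is charged $N^\nu$ operations, with $\nu<2$. The total charge is then at least of order $n^\nu K^{2-\nu}/\log n$. When $K$ is a positive power of $n$, this exceeds the charge $n^\nu$ of one fit on the full database.

The loss comes from counting selections. If each disjoint group reports a sign, and the absolute value of the sum is thresholded, then Lemma 3 below and Hoeffding's inequality give the order $(L/n)^{1/2}$ for $K\ge CL$ and $N\ge p$. Such a rule is not a vote in our sense. Signed reports are used, for example, by Liu, Tu, Mao and Chen (2022).

## 5. Proofs

Let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. For a multi-index $\gamma$, put $\mathrm{He}_\gamma(\mathbf z)=\prod_i\mathrm{He}_{\gamma_i}(z_i)$. Under the standard Gaussian law these polynomials are orthogonal, with squared norms $\gamma!$.

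We use Nelson's (1973) hypercontractive inequality in the following form. If each $f_l$ is a linear combination of the $\mathrm{He}_\gamma$ with $|\gamma|=l$, then for $q\ge2$,
$$\Big\|\sum_lf_l\Big\|_q^2\le\sum_l(q-1)^l\|f_l\|_2^2.\tag{2}$$
We also use Cramér's inequality $|\mathrm{He}_l(x)|\le1.09\sqrt{l!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). It gives
$$\mathrm{He}_l(1)^2\le2\,l!.\tag{3}$$

The first lemma removes the dependence created by the shared observed times.

**Lemma 1.** *In (E1) or (E2), put $a=4b$. Under $\mathbb P_s$, the data and $V$ can be constructed from a random element $\omega$, whose law does not depend on $s$, and an independent vector $\mathbf Z\sim\mathcal N(sa\mathbf 1,\mathbf I)$ in $\mathbb R^n$. In this construction, $\mathcal R$ is a function of $\omega$ and $\mathbf X_i$ is a function of $(\omega,Z_i)$, and these functions do not depend on $s$.*

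**Proof.** In both examples, the law of $(\eta,\mathcal C,X_2,\dots,X_p)$ does not depend on $s$. Given these variables, $X_1$ is a sign with mean $s\,m(\eta)$. In (E1), $\eta$ is uniform and $m(t)=3bt$. In (E2), with $f$ the logistic density, $\eta$ has density $(f(t-b)+f(t+b))/2$ and
$$m(t)=\tanh\Big(\frac12\log\frac{f(t-b)}{f(t+b)}\Big).$$
Since $|(\log f)'|\le1$, we have $|m|\le3b$ in both cases.

Let $\Phi$ be the standard normal distribution function. As $a\le1/2$,
$$2\Phi(a)-1\ge\sqrt{2/\pi}\;a\,(1-a^2/6)\ge3b.$$
Draw $(\eta_i,\mathcal C_i,X_{2i},\dots,X_{pi})_{i\le n}$ and $V$. Then draw conditionally independent signs $\sigma_i$ with means $m(\eta_i)/(2\Phi(a)-1)$. Let $\omega$ collect all these variables, and set $X_{1i}=\sigma_i\operatorname{sign}(Z_i)$. This gives the required conditional law of the $X_{1i}$. The times $T_i$ and $\mathcal C_i$ are functions of $\omega$, and hence so is $\mathcal R$. ∎

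In the proofs of Theorems 1 and 2 we fix $\omega$. The groups are then deterministic, and the number of votes for the first variable is
$$F(\mathbf Z)=\sum_kv_k(\mathbf Z),$$
where $v_k\in\{0,1\}$ depends only on $(Z_i)_{i\in\mathcal U_k}$. We write $\pi_s$ for the probability that $F(\mathbf Z)\ge w$ when $\mathbf Z\sim\mathcal N(sa\mathbf 1,\mathbf I)$.

**Proof of Theorem 1.** It suffices to prove that
$$\pi_1\pi_{-1}\le(2\pi_0)^{1/2}\exp(700\,wr^2N^2a^4).\tag{4}$$
Indeed, $\pi_1+\pi_{-1}\le1+\pi_1\pi_{-1}$, and the theorem follows by averaging over $\omega$ and applying Jensen's inequality to the square root.

We may assume $\pi_0<1/2$. Let $\mu$ be the null mean of $F$. The votes are independent, so the null variance of $F$ is at most $\mu$. If $\mu>8w$, Chebyshev's inequality gives $1-\pi_0\le4/\mu<1/2$, a contradiction. Hence $\mu\le8w$.

Take independent Gaussian vectors $\mathbf Z,\mathbf Z'$ with covariance $\mathbf I$. Let $P$ be their joint law with means $(\mathbf 0,\mathbf 0)$, and $P'$ their joint law with means $(a\mathbf 1,-a\mathbf 1)$. Expectations and norms below refer to $P$. Put $u_k=v_k(\mathbf Z)+v_k(\mathbf Z')$. Then
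$$P'\Big[\sum_ku_k\ge2w\Big]\ge\pi_1\pi_{-1},\qquad P\Big[\sum_ku_k\ge2w\Big]\le2\pi_0.\tag{5}$$

On the coordinates of group $k$, the likelihood ratio of $P'$ to $P$ is $e^{h\xi-h^2/2}$. Here $h^2=2a^2|\mathcal U_k|$ and $h\xi=a\sum_{i\in\mathcal U_k}(Z_i-Z_i')$, with $\xi$ standard normal under $P$. Exchanging $\mathbf Z$ and $\mathbf Z'$ preserves $P$ and $u_k$, and changes the sign of $\xi$. The likelihood ratio of $u_k$ is therefore $\mathbb E[\Lambda_k\mid u_k]$, where
$$\Lambda_k=e^{-h^2/2}\cosh(h\xi)=\sum_{l\text{ even}}\frac{h^l}{l!}\mathrm{He}_l(\xi).$$
Since $(2r-1)h^2\le4rNa^2\le1$, inequality (2) gives
$$\|\Lambda_k-1\|_{2r}^2\le\cosh(4rNa^2)-1\le16r^2N^2a^4.\tag{6}$$

Put $\chi_k^2=\mathbb E\big(\mathbb E[\Lambda_k-1\mid u_k]\big)^2$, $E_k=\{u_k\ge1\}$ and $q_k=P[E_k]$. We claim that
$$\chi_k^2\le2\,q_k^{1-1/r}\,\|\Lambda_k-1\|_{2r}^2.\tag{7}$$
If $q_k>1/2$, this follows from $\chi_k^2\le\|\Lambda_k-1\|_2^2$. Suppose that $q_k\le1/2$. The event $E_k$ contributes at most $\mathbb E[(\Lambda_k-1)^2\mathbb 1_{E_k}]$ to $\chi_k^2$. Since $\mathbb E\Lambda_k=1$, the atom $\{u_k=0\}$ contributes
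$$\frac{\big(\mathbb E[(\Lambda_k-1)\mathbb 1_{E_k}]\big)^2}{1-q_k}\le\frac{q_k}{1-q_k}\,\mathbb E[(\Lambda_k-1)^2\mathbb 1_{E_k}].$$
Adding the two contributions and applying Hölder's inequality proves (7).

We have $\sum_kq_k\le2\mu\le16w$. By concavity,
$$\sum_kq_k^{1-1/r}\le K^{1/r}(16w)^{1-1/r}\le16\,e\,w.$$
Together with (6) and (7), this gives $\sum_k\chi_k^2\le1400\,wr^2N^2a^4$.

The $u_k$ are independent under both laws. Their joint likelihood ratio thus has second moment $\prod_k(1+\chi_k^2)\le\exp(\sum_k\chi_k^2)$. The Cauchy–Schwarz inequality and (5) now give (4). ∎

**Proof of Corollary 1.** We have $64rNb^2=w^{-1/2}\le1$ and $wr^2N^2b^4=8^{-4}$. The right-hand side of Theorem 1 therefore tends to $1$, which proves the first claim. On the event $\{1\notin\check{\mathcal A}\}$, we have $n(\check\beta_1-\beta_1)^2=nb^2=K/(64r\sqrt w)$, which proves the second. ∎

**Proof of Theorem 2.** Note that $D=MN^2a^4$. Put $\rho=\pi_0+(1-\pi_1)+(1-\pi_{-1})$. It suffices to bound $\rho$ from below for each $\omega$.

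Write $i\sim i'$ if some group contains both $i$ and $i'$, allowing $i=i'$. Let $d_i$ be the number of indices $i'$ with $i\sim i'$. Then $\sum_id_i\le MN^2$. In Steps 1–4 we assume that
$$a^2d_i\le1/4\quad\text{for all }i.\tag{8}$$

*Step 1: a Gaussian law for the second-order terms.* Let $\boldsymbol\Gamma$ be the symmetric matrix with entries $a^2\mathbb 1_{i\sim i'}$. By (8), its eigenvalues $\lambda_i$ lie in $[-1/4,1/4]$. Also $\sum_i\lambda_i^2=a^4\sum_id_i\le D$.

We may therefore take independent vectors $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\boldsymbol\xi'\sim\mathcal N(\mathbf 0,\frac12\mathbf I+\boldsymbol\Gamma)$, and set
$$\widetilde{\mathbf Z}=\boldsymbol\xi'+\boldsymbol\xi/\sqrt2\sim\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Gamma).$$
The likelihood ratio of this law to $\mathcal N(\mathbf 0,\mathbf I)$ has second moment $\prod_i(1-\lambda_i^2)^{-1/2}\le e^D$. By the Cauchy–Schwarz inequality,
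$$\mathbb P[F(\widetilde{\mathbf Z})\ge w]\le e^{D/2}\sqrt\rho.\tag{9}$$

*Step 2: a small correction for the higher-order terms.* Write
$$\psi(z)=e^{-z^2/2}\cosh z=\sum_{l\ge0}\psi_l\frac{z^l}{l!}.$$
Then $\psi_l=\mathrm{He}_l(1)$ for even $l$, and $\psi_l=0$ for odd $l$. In particular, $\psi_0=1$ and $\psi_2=0$.

Let $\mathcal G$ be the set of multi-indices $\gamma$ with $|\gamma|\ge4$ whose support lies in at least one group. Define
$$Q=\sum_{\gamma\in\mathcal G}\psi_{|\gamma|}(\sqrt2a)^{|\gamma|}\frac{\mathrm{He}_\gamma(\boldsymbol\xi)}{\gamma!}.$$
By the multinomial theorem, $\sum_{\gamma\in\mathcal G,|\gamma|=l}1/\gamma!\le MN^l/l!$. By (3), the part of $Q$ of degree $l$ has squared $L^2$ norm at most $2M(2Na^2)^l$.

We have $(6Na^2)^2=36D/M\le1/2$. Hence (2) shows that the series converges in $L^4$ and that
$$\|Q\|_4^2\le2M\sum_{l\ge4,\ l\text{ even}}(6Na^2)^l\le4M(6Na^2)^4=5184\,\frac{D^2}M.$$
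Using $D\le M^{1/4}/128$, we obtain
$$\mathbb EQ^4\le\frac{5184^2}{128^4M}\le\frac1{8M}.\tag{10}$$

*Step 3: exact agreement on each group.* Let $\mathbf t\in\mathbb R^n$ be supported in $\mathcal U_k$, and put $z=a\sum_it_i$. All pairs in $\mathcal U_k$ are related by $\sim$, so $\mathbf t^\top\boldsymbol\Gamma\mathbf t=z^2$. With $\mathrm i=\sqrt{-1}$,
$$\mathbb E\,e^{\mathrm i\mathbf t^\top\boldsymbol\xi'}=e^{-\|\mathbf t\|^2/4-z^2/2},\qquad\mathbb E\big[\mathrm{He}_\gamma(\boldsymbol\xi)e^{\mathrm i\mathbf t^\top\boldsymbol\xi/\sqrt2}\big]=(\mathrm i\mathbf t/\sqrt2)^\gamma e^{-\|\mathbf t\|^2/4}.$$
The last expression vanishes unless $\gamma$ is supported in $\mathcal U_k$. Every such $\gamma$ with $|\gamma|\ge4$ occurs exactly once in $Q$. The multinomial theorem then gives
$$\mathbb E\big[(1+Q)e^{\mathrm i\mathbf t^\top\widetilde{\mathbf Z}}\big]=e^{-\|\mathbf t\|^2/2-z^2/2}\,\psi(\mathrm iz)=e^{-\|\mathbf t\|^2/2}\cos z.$$
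This is the characteristic function at $\mathbf t$ of the mixture $\bar P=\frac12\mathcal N(a\mathbf 1,\mathbf I)+\frac12\mathcal N(-a\mathbf 1,\mathbf I)$.

Finite signed measures are determined by their Fourier transforms. Thus $\mathbb E[(1+Q)v_k(\widetilde{\mathbf Z})]=\int v_k\,d\bar P$ for every $k$. Since $\mathbb EQ=0$, summing over $k$ gives
$$\mathbb E\big[(1+Q)(F(\widetilde{\mathbf Z})-w+1)\big]=\int(F-w+1)\,d\bar P.\tag{11}$$

*Step 4: comparison of the two sides of (11).* The function $F-w+1$ lies in $[1,M]$ when $F\ge w$, and in $[1-M,0]$ otherwise. The right-hand side of (11) is therefore at least $1-M\bar P[F<w]\ge1-M\rho/2$.

For the left-hand side, we have pointwise
$$(1+Q)(F-w+1)\le2M\,\mathbb 1_{F\ge w}+2MQ^4.$$
Indeed, if $|Q|\le1$ then $0\le1+Q\le2$, while if $|Q|>1$ then $|1+Q|\le2Q^4$. By (9), (10) and (11),
$$1-M\rho/2\le2Me^{D/2}\sqrt\rho+1/4.$$
If $\rho\le1$, this implies $3/4\le\frac52Me^{D/2}\sqrt\rho$. So under (8), in all cases,
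$$\rho\ge\frac{e^{-D}}{12M^2}.\tag{12}$$

*Step 5: removal of assumption (8).* Let $\mathcal I=\{i:a^2d_i>1/4\}$ and $h^2=a^2|\mathcal I|$. Since $\sum_id_i\le MN^2$, we have $h^2\le4D$.

Fix the coordinates $(Z_i)_{i\in\mathcal I}$. The remaining problem has the $M$ groups $\mathcal U_k\setminus\mathcal I$, which have size at most $N$ and satisfy (8). Hence (12) bounds the sum of the three conditional error probabilities, for every value of the fixed coordinates.

Let $\varphi_s$ be the density of $(Z_i)_{i\in\mathcal I}$ under hypothesis $s$. With $\xi$ standard normal, Jensen's inequality gives
$$\int\min(\varphi_{-1},\varphi_0,\varphi_1)=\mathbb E\,e^{-h|\xi|-h^2/2}\ge e^{-h-h^2/2}\ge e^{-1/2-h^2}\ge e^{-1/2-4D}.$$
Integrating (12) against this minimum yields $\rho\ge e^{-5D}/(12\sqrt e\,M^2)\ge e^{-5D}/(20M^2)$. This proves the first statement.

For (1), either $D>M^{1/4}/128\ge L/128$, or the first statement applies. In the second case,
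$$e^{5D}\ge\frac{e^L}{60M^2}\ge e^{L/2},$$
because $e^{L/2}\ge64M^2$. In both cases $D\ge L/128$, which is (1). ∎

We now turn to the upper bounds, and assume (A1)–(A3). Start from any fixed division into $K$ groups of size $N$, for example the interleaved one. Call the union of the first $\lceil K/2\rceil$ groups the *pilot sample*. There remain $K'=\lfloor K/2\rfloor$ groups.

Let $\overline Y(t)$ be the number of pilot observations with $Y_i\ge t$. The Kaplan–Meier estimator of $G_0$ on the pilot sample is
$$\widehat G(t)=\prod_{i\in\text{pilot},\ Y_i\le t}\big(1-1/\overline Y(Y_i)\big)^{1-\delta_i}.$$
Let $\mu_T$ be the law of $T$, and put $\Delta=\int|\widehat G-G_0|\,d\mu_T$.

**Lemma 2.** *For a suitable $C$, the event $\mathcal E=\{\Delta\le C(L/n)^{1/2}\}$ has probability at least $1-\alpha/2$.*

**Proof.** Put $H(t)=\mathbb P[T>t]$, and fix $t\le e^B$ with $H(t)>0$. Let $\mathcal M(z)$ be the number of censored pilot observations up to time $z$, minus $\int_0^z\overline Y\,d(-\log G_0)$. This is a martingale with unit jumps and predictable variation $\int_0^z\overline Y\,d(-\log G_0)$. On $\{\overline Y(t)>0\}$, the Duhamel identity (Gill, 1980) reads
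$$G_0(t)-\widehat G(t)=\int_0^t\frac{G_0(t)\widehat G(z-)}{G_0(z)}\,\frac{d\mathcal M(z)}{\overline Y(z)}.$$

Put $u=ngH(t)/4$. The binomial variable $\overline Y(t)$ has mean at least $2u$, so $\mathbb P[\overline Y(t)<u]\le e^{-u/4}$. Outside this event, the integral is unchanged if we insert the predictable factor $\mathbb 1_{\overline Y(z)\ge u}$. The resulting martingale has jumps at most $1/u$ and predictable variation at most $\log(1/g)/u$.

A martingale starting at zero, with jumps at most $d$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2dx))$ (van de Geer, 1995, Lemma 2.1). Since also $|\widehat G-G_0|\le1$, we get for every $x>0$
$$\mathbb P\big[|\widehat G(t)-G_0(t)|>x\big]\le3\exp(-c\,nH(t)x^2).$$
Hence $\|\widehat G(t)-G_0(t)\|_q\le C(q/(nH(t)))^{1/2}$ for $q\ge1$.

As $T$ is continuous, $\int H^{-1/2}d\mu_T=2$. Minkowski's inequality gives $\|\Delta\|_q\le C(q/n)^{1/2}$. Markov's inequality with $q=L+1$ completes the proof. ∎

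**Lemma 3.** *Fix $j$. From any block of $m\ge p$ observations outside the pilot sample, one can compute a sign $S\in\{-1,1\}$ using only $\mathcal R$ and the covariates of the block. Given the pilot sample, the signs of disjoint blocks of size $m$ are i.i.d. There are constants $c_1,C_1$ such that on $\mathcal E$ their conditional mean $x$ satisfies*
$$x^2\le C_1\frac{mL}n\quad\text{if }\beta_j=0,\qquad\quad x^2\ge c_1\min(1,m\beta_j^2)\quad\text{if }\beta_j^2\ge C_1\frac Ln.$$

**Proof.** All expectations are conditional on the pilot sample. Put $W_i=\delta_i/\max(\widehat G(Y_i),g)$. For a bounded function $\phi$, (A1) and (A3) give
$$\big|\mathbb E[W_i\phi(\mathbf X_i,T_i)]-\mathbb E\phi(\mathbf X,T)\big|\le\|\phi\|_\infty\Delta/g.\tag{13}$$

Let $\mathbf X_i^{[j]}$ be $\mathbf X_i$ with its $j$th component replaced by $\log Y_i$. From $p$ distinct observations $i_1,\dots,i_p$, form the matrix whose $l$th row is $W_{i_l}X_{li_l}(\mathbf X^{[j]}_{i_l})^\top$. Its entries are bounded by $B/g$, so its determinant is bounded by $C_0=p!(B/g)^p$.

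The rows are independent, so the mean of the determinant is the determinant of the mean. By (13), the mean matrix is entrywise within $B\Delta/g$ of the matrix $\boldsymbol\Sigma=\mathbb E[\mathbf X\mathbf X^\top]$ with its $j$th column replaced by $\mathbb E[\mathbf X\log T]=\boldsymbol\Sigma\boldsymbol\beta$. By Cramer's rule, the latter matrix has determinant $\beta_j\det\boldsymbol\Sigma$.

Using $V$, draw a sign whose mean given the data is the observed determinant divided by $C_0$. Its mean $\theta$ given the pilot sample satisfies
$$|\theta-\beta_j\det\boldsymbol\Sigma/C_0|\le C\Delta.\tag{14}$$

Let $t$ be the largest odd integer not exceeding $m/p$, so that $t\ge m/(3p)$. Let $S$ be the majority of $t$ such signs, built from disjoint observations and independent randomizations. Its mean $x(\theta)$ is an odd function, with
$$x'(\theta)=e_t(1-\theta^2)^{(t-1)/2},\qquad e_t=t\,2^{1-t}\binom{t-1}{(t-1)/2}\in\big[\sqrt{t/2},\sqrt t\,\big].$$
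For $|\theta|\le t^{-1/2}$ we have $(1-\theta^2)^{(t-1)/2}\ge1/2$. Therefore
$$\tfrac13\min(1,\sqrt t\,|\theta|)\le|x|\le\sqrt t\,|\theta|.$$
The lemma follows from (14), (A2) and the definition of $\mathcal E$. ∎

**Proof of Theorem 3.** The same construction is applied to each variable $j$. We condition on a pilot sample in $\mathcal E$. By Lemma 2, it suffices to bound each conditional error by $\alpha/2$. Taking the constant of the theorem large makes $L/w$ in (i), and $L/K$ in (ii), as small as needed.

*(i)* We may assume $w\le K/8$. Otherwise, we use the construction with threshold $\lfloor K/8\rfloor$ and let $w-\lfloor K/8\rfloor$ pilot groups select every variable, which changes only the constants. All other pilot groups select nothing.

Put
$$\tau=3(L/w)^{1/2}\le1/4,\qquad\ell=1+\lfloor\log_2(K'/w)\rfloor.$$
Then $\ell\ge3$, $\ell\asymp r$ and $\ell\le2^{\ell-1}\le K'/w$. In each of the $K'$ remaining groups, take $\ell$ disjoint blocks of size $m=\lfloor N/\ell\rfloor\ge p$. The group selects $j$ if its $\ell$ signs are equal and an independent event of probability $(1-2\tau)w2^{\ell-1}/K'$ occurs.

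The number of votes is binomial with mean $(1-2\tau)\,w\,\varphi(x)$, where
$$\varphi(x)=\frac{(1+x)^\ell+(1-x)^\ell}2,\qquad1+\frac{\ell^2x^2}4\le\varphi(x)\le\cosh(\ell x).$$

Suppose $\beta_j=0$. Lemma 3 gives $\ell^2x^2\le C_1\ell L/K\le C_1L/w\le\tau$. Thus $\varphi(x)\le1+\tau$, and the mean number of votes is at most $(1-\tau)w$.

Suppose $|\beta_j|\ge b$. Since $wr\le K$ and $L\le w$, we have $b^2\ge CL/n$, so Lemma 3 applies. As $\ell^2m\ge c\,rN$, it gives
$$\ell^2x^2/4\ge c\min(1,rNb^2)\ge6\tau$$
when $C$ is large. The mean number of votes is then at least $(1-2\tau)(1+6\tau)w\ge(1+\tau)w$.

In both cases, the Chernoff bounds give an error probability of at most $\exp(-\tau^2w/3)=e^{-3L}\le\alpha/2$.

*(ii)* Take two disjoint blocks of size $m=\lfloor N/2\rfloor$ in each of the $K'$ remaining groups. This gives at least $K-1$ blocks. Put
$$R=\min(K-1,\lfloor M/K\rfloor+1)\ge2,\qquad J=\lfloor(K-1)/R\rfloor,$$
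and form $J$ disjoint families of $R$ blocks. The voting groups are the unions of two blocks from the same family. Their number is $M'=JR(R-1)/2\le M$, and the other $M-M'$ groups select nothing. Note that
$$JR\ge K/3,\qquad M'\ge KR/12,\qquad R\ge\min(K/2,M/K).\tag{15}$$

A group selects $j$ if the signs of its two blocks agree. The number of votes is $M'(1+U)/2$, where $U$ is the average of $S_uS_v$ over the $M'$ pairs of blocks. Thus $U$ is an incomplete $U$-statistic in the sense of Blom (1976). With $y_u=S_u-x$,
$$M'(U-x^2)=(R-1)\,x\sum_uy_u+\sum_{\text{pairs}}y_uy_v.$$

We bound the first sum by Hoeffding's inequality and the second by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centered variables bounded by $2$, the latter states that a quadratic form with matrix $\mathbf A$ is within $C(\|\mathbf A\|_F\sqrt t+\|\mathbf A\|_{\rm op}t)$ of its mean, with probability at least $1-2e^{-t}$. Here the mean is zero, $\|\mathbf A\|_F^2\le M'$ and $\|\mathbf A\|_{\rm op}\le R$. With probability at least $1-\alpha/2$, therefore,
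$$M'|U-x^2|\le C\big(|x|\sqrt{M'RL}+\sqrt{M'L}+RL\big)\le\frac{M'x^2}2+C\big(\sqrt{M'L}+RL\big).$$
Put $d=(L/M)^{1/2}+L/K$. By (15), there is a constant $C_2$ such that, on this event,
$$|U-x^2|\le x^2/2+C_2d.\tag{16}$$

Let $C_3=2C_1+C_2$ and $w=\lfloor M'(1+C_3d)/2\rfloor+1$. Since $d\le2(L/K)^{1/2}$ is small, we have $w\le M'$. The variable $j$ is selected exactly when $U>C_3d$.

If $\beta_j=0$, Lemma 3 gives $x^2\le C_1d$, and (16) gives $U\le C_3d$. If $\beta_j^2\ge b^2=Cd/N$, then
$$x^2\ge c_1\min(1,Cd/3)>2(C_2+C_3)d$$
for $C$ large, and (16) gives $U>C_3d$. ∎

**Proof of Corollary 2.** The upper bounds are given by Theorem 3. For the lower bounds, suppose that $\operatorname{err}(b)\le\alpha$. The claimed rates are bounded by a constant, so we may assume $b\le1/8$ and use a version of (E1) that lies in $\mathcal P$.

*(i)* If $64rNb^2>1$, the claim follows from $L\le w$. Otherwise Theorem 1 gives
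$$1/2\le1-2\alpha\le(2\alpha)^{1/2}\exp(c_0wr^2N^2b^4).$$
Hence $2c_0wr^2N^2b^4\ge\log(1/(8\alpha))\ge L/2$.

*(ii)* The first term is given by (1). For the second, Lemma 1 bounds the Kullback–Leibler divergence between the laws of the whole sample under $\mathbb P_0$ and $\mathbb P_1$ by $na^2/2=8nb^2$. The two errors of any test between laws at divergence at most $t$ add up to at least $e^{-t}/2$ (Tsybakov, 2009, Lemma 2.6). Thus $2\alpha\ge\frac12e^{-8nb^2}$, and $8nb^2\ge L/2$. ∎
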